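# How Sharp Is the Sharpened Lazy Incremental Quasi-Newton Method?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sharpened Lazy Incremental Quasi-Newton method (SLIQN) minimizes a sum of $n$ functions in $d$ dimensions. Its local error bound after $k$ epochs is $(1-\frac1{d\kappa})^{k(k+1)/2}$, where $\kappa$ is the condition number. Each iteration makes a classical and a greedy BFGS update, but the bound gives the classical update no credit. We show that in the worst case it deserves none.

First, we construct quadratic sums, with arbitrarily accurate initial Hessian approximations, on which the coefficient of $k^2$ in the bound is attained up to a factor tending to one as $d$, $n/d$ and $\kappa/d$ grow. This happens for an open cone of starting points. Second, the coefficient is attained up to an absolute constant for every $n\ge2$, every $d\ge5$ and every $\kappa$ above an absolute threshold. Third, two components are necessary. On a single quadratic $\frac12\langle x,Ax\rangle$, with an initial approximation between $A$ and $1.4A$, the same algorithm converges at the rate $e^{-k(k+1)/(72d)}$ in the $A$-norm, for every $\kappa$.

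## 1 INTRODUCTION

This paper concerns the problem
$$x^\star=\arg\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x),\tag{$\mathcal P$}$$
in which the Hessians of the $f_i$ are Lipschitz and have eigenvalues in $[\mu,L]$. We write $\kappa=L/\mu$.

Incremental quasi-Newton methods keep one Hessian approximation per component and refresh them cyclically. SLIQN (Lahoti et al., 2024) refreshes a matrix with a classical BFGS update along the latest displacement, followed by a greedy update along a coordinate. It costs $\mathcal O(d^2)$ per iteration, and its local error after $k$ epochs is at most a constant times $(1-\frac1{d\kappa})^{k(k+1)/2}$.

There are two reasons to suspect that this bound is loose. Its proof uses only the fact that the classical update does no harm. It also values the best coordinate at no more than the average coordinate, in every epoch. Liu et al. (2024) removed $\kappa$ from the rate by changing the algorithm, which leaves the following question open.

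*Is the factor $1-\frac1{d\kappa}$ a property of SLIQN, or only of its analysis?*

We show that it is a property of SLIQN, and that it arises from the incremental structure. Write the worst local rate of SLIQN on quadratics as $\exp(-(\gamma^\star+o(1))k^2/2)$; a precise definition is in Section 5. The known bound is $\gamma^\star\ge1/(d\kappa)$. We prove that
$$
\begin{aligned}
\gamma^\star&=\frac{1+o(1)}{d\kappa}&&\text{as } d,\ n/d,\ \kappa/d\to\infty,\\
\gamma^\star&\le\frac{256}{d\kappa}&&\text{for } n\ge2,\ d\ge5,\ \kappa\ge\kappa_0,\\
\gamma^\star&\ge\frac1{36d}&&\text{for } n=1,
\end{aligned}
$$
where $\kappa_0$ is an absolute constant. Thus not even the leading constant in the exponent of Lahoti et al. can be improved. Moreover, passing from one component to two costs a factor of order at least $\kappa$ in the exponent. The slow runs exist also for the generalized method G-SLIQN, which allows any convex combination of BFGS and DFP in either update.

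## 2 RELATED WORK

Mokhtari et al. (2018) introduced IQN, which uses classical updates only, and proved asymptotic superlinear convergence. Rodomanov and Nesterov (2021a) introduced greedy updates and the factor $1-\frac1{d\kappa}$. Gao et al. (2020) made these updates incremental in the method IGS. Jin et al. (2022) combined both updates in Sharpened-BFGS, which on quadratics is SLIQN with $n=1$. Their exponent is also of order $k^2/(d\kappa)$.

Exponents of order $k^2/d$ or better have been obtained by modifying the updates. Examples are scaled directions (Lin et al., 2022), generalized eigenvectors (Kumada et al., 2027) and, for finite sums, the SR1 updates of LISR-1 and its block version (Liu et al., 2024). Our lower bounds show that the advantage of LISR-1 over SLIQN is a true worst-case separation. Table 1 summarizes the comparison.

| Method | Earlier guarantee | This work |
|---|---|---|
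| SLIQN, $n,\kappa\gg d\gg1$ | $\gamma^\star\ge1/(d\kappa)$ | $\gamma^\star=(1+o(1))/(d\kappa)$ |
| SLIQN, $n\ge2$, $d\ge5$, $\kappa\ge\kappa_0$ | $\gamma^\star\ge1/(d\kappa)$ | $\gamma^\star=\Theta(1/(d\kappa))$ |
| Sharpened-BFGS ($n=1$) | $\gamma^\star\ge1/(d\kappa)$ | $\gamma^\star\ge1/(36d)$ |
| LISR-1 | exponent $\ge1/d$ | – |

*Table 1: Worst-case local exponents on quadratics. Larger is faster.*

On the negative side, Powell (1986) studied slow transients of BFGS and DFP on two-dimensional quadratics. Liu et al. (2026) and Xu and Hu (2026) limit the convergence order of BFGS with exact line search. None of these examples involves greedy or incremental updates, and we know of no earlier lower bound for a sharpened method.

Several of our tools are borrowed.

- Writing a quasi-Newton update as a projection of the error is standard (Broyden et al., 1973; Gower and Richtárik, 2017).
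- Orbits that repeat up to rotation and scaling appear in the nonconvex counterexamples of Mascarenhas (2004) and Dai (2013).
- Lemma 1 uses the Lyapunov–Perron construction of stable manifolds, and Lemma 3 uses the measures of Clark (1972).
- Permutation-invariant Hessians are familiar test cases for coordinate descent (Lee and Wright, 2019).
- Log-determinant potentials for BFGS appear in Byrd and Nocedal (1989) and Rodomanov and Nesterov (2021b).

## 3 NOTATION AND PRELIMINARIES

Norms are Euclidean or spectral, and $\|x\|_A^2=\langle x,Ax\rangle$. The standard basis is $e_1,\dots,e_d$. For $u\neq0$, we write $\hat u=u/\|u\|$ and $P_u=I-\hat u\hat u^{\mathsf T}$, and we set $P_0=I$. The Hessian error is measured by $\sigma(B,A)=\operatorname{Tr}(A^{-1}(B-A))$.

### 3.1 SLIQN on Quadratics

Let $f_i$ be quadratic with Hessian $A_i$, and translate so that $x^\star=0$. The lazy correction factors of SLIQN are proportional to the Lipschitz constant of the Hessians, so they vanish. (Remark 2 treats positive factors.) Starting from $z_i^0=x^0$ and matrices $B_i^0\succeq A_i$, iteration $t$ computes
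$$x^t=\Big(\sum_iB_i^{t-1}\Big)^{-1}\sum_i(B_i^{t-1}-A_i)z_i^{t-1}.\tag1$$
It then changes only the component $i=1+(t-1)\bmod n$:
$$z_i^t=x^t,\qquad Q=\mathrm{BFGS}(B_i^{t-1},A_i,x^t-z_i^{t-1}),\qquad B_i^t=\mathrm{BFGS}(Q,A_i,e_j).$$
Here $j$ maximizes $Q_{jj}/(A_i)_{jj}$, and
$$\mathrm{BFGS}(B,A,s)=B-\frac{Bss^{\mathsf T}B}{\langle s,Bs\rangle}+\frac{Ass^{\mathsf T}A}{\langle s,As\rangle}.$$
An update along the zero vector is skipped. G-SLIQN replaces each of the two operators by $\tau\,\mathrm{DFP}+(1-\tau)\mathrm{BFGS}$, with its own fixed $\tau\in[0,1]$.

Theorem 1 of Lahoti et al. (2024), specialized to quadratics, states the following. If all $\sigma(B_i^0,A_i)$ are sufficiently small, then SLIQN satisfies
$$\|x^t\|\le\Big(1-\frac1{d\kappa}\Big)^{k(k+1)/2}\|x^0\|,\qquad k=\lceil t/n\rceil.\tag2$$

### 3.2 Updates as Projections

Put $E=A^{-1/2}BA^{-1/2}-I$, so that $\sigma(B,A)=\operatorname{Tr}E$. Let $u$ be the unit vector along $A^{1/2}s$. An update along $s$ replaces $E$ by
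$$\mathcal U(E,u)=P_u\Big(E-(1-\tau)\frac{Euu^{\mathsf T}E}{1+\langle u,Eu\rangle}\Big)P_u.$$
To see this, take $A=I$. The DFP update is $P_uBP_u+uu^{\mathsf T}$. In the BFGS update, the matrix $B-Buu^{\mathsf T}B/\langle u,Bu\rangle$ annihilates $u$, so it is unchanged by $P_u$ on either side.

We set $\mathcal U(E,0)=E$. If $E=VV^{\mathsf T}$ and $w=V^{\mathsf T}u$, then $\mathcal U(E,u)=V_+V_+^{\mathsf T}$, where
$$V_+=P_uVN,\qquad N=\Big(I-\frac{(1-\tau)ww^{\mathsf T}}{1+\|w\|^2}\Big)^{1/2},\qquad \frac{I}{1+\langle u,Eu\rangle}\preceq N^2\preceq I.\tag3$$
In particular, updates preserve $E\succeq0$ and do not increase $\|E\|$.

## 4 PROPOSED INSTANCES

We normalize $L=1$ and $\mu=1/\kappa$, and take $f_i(x)=\frac12\langle x,A_ix\rangle$.

### 4.1 One Inexact Component

In both instances $B_i^0=A_i$ for $i<n$. These matrices never change. Hence (1) depends only on $z_n$ and $B_n$, and $x^t=x^{kn}$ for $k=\lceil t/n\rceil$. Write $A=A_n$ and
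$$T=A^{-1/2}\Big(\sum_iA_i\Big)A^{-1/2},\qquad \xi_k=A^{1/2}x^{kn},\qquad E_k=A^{-1/2}B_n^{kn}A^{-1/2}-I.$$
Let $g_j$ be the unit vector along $A^{1/2}e_j$. With $s_k=\xi_{k+1}-\xi_k$, one epoch becomes
$$\xi_{k+1}=(T+E_k)^{-1}E_k\xi_k,\qquad E_k'=\mathcal U(E_k,\hat s_k),\qquad E_{k+1}=\mathcal U(E_k',g_j),\tag4$$
where $j$ maximizes the *score* $\langle g_j,E_k'g_j\rangle$. For $n\ge2$, a matrix $T\succ I$ that commutes with $A$ is realized by
$$A_1=\dots=A_{n-1}=\frac{A(T-I)}{n-1}.\tag5$$

The matrix $T$ explains the difference between one component and two. If $n=1$, then $T=I$ and (4) resembles a power iteration, which draws the classical update towards the large errors. If $n\ge2$, then $T^{-1}$ can turn the classical direction away from them.

We seek runs that repeat up to rotation and scaling as $E_k\to0$. A **profile** is a tuple $(T,R,F,u,g,q)$ with the following properties. The matrices satisfy $T\succ0$ and $F\succeq0$, and $R$ is orthogonal and commutes with $T$. The vector $u$ is a unit vector, $g$ is a unit vector or zero, and $0<q<1$. Finally,
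$$P_gP_uFP_uP_g=q\,RFR^{\mathsf T},\qquad Fu=\theta\,TRu\quad\text{for some }\theta>0.\tag6$$

### 4.2 Instance I: The Sharp Constant

Let $d\ge4$ and $0<\eta\le\frac12$. Define $\psi\in(0,\pi/2)$ by $\sin^2\psi=\frac{1+\eta}{4(d-3)}$. Put $p_0=(e_1+e_2)/\sqrt2$ and $b_0=(e_3+\dots+e_d)/\sqrt{d-2}$, and consider the orthonormal vectors
$$w_1=\frac{e_1-e_2}{\sqrt2},\qquad w_2=p_0\cos\psi-b_0\sin\psi,\qquad w_3=p_0\sin\psi+b_0\cos\psi.$$
Set
$$\phi=\sqrt{\eta/2}\,\cos\psi,\qquad\beta=\sqrt\mu\,\sin\psi,\qquad\Lambda=1+\phi^2+\beta^2.$$
The matrices $A$ and $T$ are given by their eigenvalues:

| | $w_1$ | $w_2$ | $w_3$ | $\{w_1,w_2,w_3\}^\perp$ |
|---|---|---|---|---|
| $A$ | $1$ | $\eta/2$ | $\mu$ | $1$ |
| $\frac{2}{n\kappa}T$ | $\beta^2(2-\Lambda)$ | $\frac{2\beta^2\phi^2}{1+\beta^2}$ | $\Lambda-2\beta^2$ | $\frac{4\beta^2\phi^2}{1+\beta^2}$ |

Let $R$ exchange the first two standard coordinates. In the basis $(w_1,w_2,w_3)$, put
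$$v=\big(\beta(2-\Lambda),\,-2\beta\phi,\,\Lambda-2\beta^2\big),\qquad u_0=\big(-\phi,\,-(1+\beta^2),\,\beta\phi\big).$$
On this instance the greedy rule alternates between $e_1$ and $e_2$, whose scores at selection barely exceed the others. The classical update removes the small error that the greedy update has deposited along $w_2$, and so restores the same situation.

### 4.3 Instance II: Two Components Suffice

Let $d\ge5$, $m=\lfloor(d-2)/3\rfloor$ and $p=d-2m-1\ge m+1$. All matrices are block diagonal on $\mathbb R^{2m+1}\oplus\mathbb R^p$.

The first block carries the iterates. There $A=\mu I$, and $T$ comes from Lemma 3 below.

The second block is a decoy. There the iterates are zero, and every component has Hessian $I-(1-\mu)\mathbf 1\mathbf 1^{\mathsf T}/p$. A rank-one error in this block attracts every greedy update.

## 5 THEORETICAL ANALYSIS

### 5.1 Assumptions

**A1 (Quadratic components).** Each $f_i$ is quadratic, with $\mu I\preceq A_i\preceq LI$.

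**A2 (Accurate initialization).** We have $x^0\ne x^\star=0$, $B_i^0\succeq A_i$ and $\sigma(B_i^0,A_i)\le\sigma_0$ for all $i$.

Runs are homogeneous in $x^0$, so $x^0$ may be taken arbitrarily close to $x^\star$. For SLIQN we define
$$\gamma^\star(n,d,\kappa)=\lim_{\sigma_0\downarrow0}\ \inf\ \liminf_{t\to\infty}\frac{2n^2}{t^2}\ln\frac1{\|x^t\|},$$
where the infimum is over runs satisfying A1 and A2.

A run is **$q$-slow** if there is $c>0$ such that, for all $t\ge1$ and $k=\lceil t/n\rceil$,
$$\|x^t\|\ge c^k\,q^{k(k+1)/2}\|x^0\|,\qquad\sigma(B_n^{kn},A_n)\ge\tfrac12q^k\,\sigma(B_n^0,A_n)>0.\tag7$$

### 5.2 Lemmas and Main Results

The lower bounds rest on three lemmas. Lemma 1 turns a profile into an exact trajectory, and Lemmas 2 and 3 supply the profiles. All lemmas and theorems below hold for SLIQN and for G-SLIQN with any parameters.

**Lemma 1.** *Fix a profile, and modify (4) by using $R^kg$ in place of $g_j$. For every sufficiently small $\varepsilon>0$, the modified recursion has a solution with $E_k\succeq0$ and $\xi_0\neq0$ such that, uniformly in $k\ge0$,*
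$$E_k=\varepsilon q^kR^k\big(F+\mathcal O(\varepsilon)\big)R^{-k},\qquad E_k'=\varepsilon q^kR^k\big(P_uFP_u+\mathcal O(\varepsilon)\big)R^{-k},$$
*and $\|\xi_{k+1}\|\ge\frac12\theta\varepsilon q^k\|\xi_k\|$.*

The proof is in Appendix A. It needs no stability or nondegeneracy of the profile.

**Lemma 2.** *In Instance I, suppose $n\ge32d/\eta$ and $\kappa\ge64d/\eta^2$. Then $A$ and the matrices (5) satisfy A1. The tuple $(T,R,vv^{\mathsf T},\hat u_0,g_1,q)$ is a profile with $q=\big(\frac{1-\beta^2}{1+\beta^2}\big)^2$. Moreover, $j=1$ is the unique maximizer of $\langle g_j,P_{u_0}v\rangle^2$.*

The proof is a direct calculation, given in Appendix B.1.

**Lemma 3.** *There is an absolute constant $\kappa_0\ge800$ such that, for all $m\ge1$, $n\ge2$ and $\kappa\ge\kappa_0$, there is a profile on $\mathbb R^{2m+1}$ with*
$$g=0,\qquad q=\Big(1-\frac8{m\kappa}\Big)^2,\qquad nI\preceq T\preceq\frac{n\kappa}2I.$$

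The proof is in Appendix C. The difficulty is to obtain $1-q$ of order $1/(m\kappa)$ from a matrix $T$ whose condition number is only of order $\kappa$. We spread the error over $m$ modes that rotate at different frequencies and decay at the same rate.

**Theorem 1.** *Let $d\ge4$, $0<\eta\le\frac12$, $n\ge32d/\eta$ and $\kappa\ge64d/\eta^2$. For every $\sigma_0>0$, there is a run satisfying A1 and A2 that is*
$$\Big(1-\frac{1+\eta}{(d-3)\kappa}\Big)\text{-slow}.$$
*If $\eta$ is below an absolute constant, then one choice of the $A_i$ and $B_i^0$ gives such a run for every $x^0$ in a nonempty open cone.*

**Theorem 2.** *Let $n\ge2$, $d\ge5$ and $\kappa\ge\kappa_0$. For every $\sigma_0>0$, there is a run satisfying A1 and A2 that is*
$$\Big(1-\frac{48}{(d-4)\kappa}\Big)\text{-slow}.$$

**Theorem 3.** *Let $n=1$, let A1 hold, and suppose $A\preceq B^0\preceq1.4A$. Then, for all $k\geq 0$,*
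$$\|x^k\|_A\le e^{-k(k+1)/(72d)}\|x^0\|_A.$$

These are proved in Appendices B.2, C.3 and D, respectively.

**Corollary 1.** *The three statements about $\gamma^\star$ in Section 1 hold.*

**Proof.** The bound (2) gives $\gamma^\star\ge1/(d\kappa)$. The existence of $q$-slow runs for every $\sigma_0$ gives $\gamma^\star\le\ln(1/q)$. For the first statement, apply Theorem 1 with $\eta=\max\{32d/n,\,8\sqrt{d/\kappa}\}$. For the second, apply Theorem 2, using $d-4\ge d/5$ and $-\ln(1-x)\le x/0.94$ for $0\le x\le0.06$. The third follows from Theorem 3. ∎

**Remark 1.** The constant $c$ in (7) depends on the instance and on $\sigma_0$. Such a factor is unavoidable, because by (1) every epoch contracts the error by $\mathcal O(\sigma_0)$. The first inequality in (7) therefore identifies the coefficient of $k^2$, and not that of $k$. The second inequality has no unknown constant. It shows that the Hessian is learned slowly from the first epoch onward.

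**Remark 2.** Suppose SLIQN is run on our instances with positive factors $\alpha_k=M\sqrt L\epsilon\rho^k$, where $M>0$ is fixed and $\|x^0\|=\epsilon$. In both constructions the displacements are nonzero and the greedy choices for component $n$ are unique. The other matrices stay near $A_i$ whichever coordinates they select. So, on any finite horizon, $x^t/\epsilon$ converges to the uncorrected normalized run as $\epsilon\to0$. Consequently, if the uncorrected run is $q$-slow, no bound $\|x^t\|\le C^k\tilde q^{\,k(k+1)/2}\epsilon$ with $\tilde q<q$ can hold with $C$ independent of small $\epsilon$.

## 6 CONCLUSION AND FUTURE WORK

The exponent proved for SLIQN has the optimal leading constant when $n,\kappa\gg d\gg1$. It has the optimal order as soon as $n\ge2$, $d\ge5$ and $\kappa\ge\kappa_0$. On a single quadratic, the classical update removes the condition number from the local exponent, and a second component is enough to bring it back. We have not determined the optimal constant for fixed $n$, nor whether slow runs with $n=2$ can fill an open set of starting points.

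# Appendix

## A PROOF OF LEMMA 1

**Step 1: Rescaling.** Put $\varepsilon_k=\varepsilon q^k$, and write
$$E_k=\varepsilon_kR^kV_kV_k^{\mathsf T}R^{-k},\qquad\hat\xi_k=R^ky_k,$$
with $V_k$ square. Since $R$ commutes with $T$,
$$\xi_{k+1}=\varepsilon_k\|\xi_k\|R^kh_k,\qquad h_k=(T+\varepsilon_kV_kV_k^{\mathsf T})^{-1}V_kV_k^{\mathsf T}y_k.\tag8$$
By (6), the matrix $W=q^{-1/2}R^{-1}P_gP_uF^{1/2}$ satisfies $WW^{\mathsf T}=F$. Hence $WO=F^{1/2}$ for some orthogonal $O$. By (3), the modified recursion holds if
$$y_{k+1}=R^{-1}\hat h_k,\qquad V_{k+1}=q^{-1/2}R^{-1}P_g\,P_{y_k-\varepsilon_kh_k}V_kN_1N_2O.$$
Here $N_1$ and $N_2$ are the factors in (3) for the two updates. They are smooth in $(\varepsilon_k,V_k,y_k)$ and equal $I$ at $\varepsilon_k=0$.

At $(0,F^{1/2},u)$ we have $h_k=\theta Ru\neq0$. So the map above is smooth near this point and takes the value $(F^{1/2},u)$ there. The deviation $\Delta_k=(V_k-F^{1/2},\,y_k-u)$ therefore obeys
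$$\Delta_{k+1}=J\Delta_k+\Psi(\varepsilon_k,\Delta_k),\tag9$$
where $J$ is linear, $\Psi$ is smooth, $\Psi(0,0)=0$ and $\partial_\Delta\Psi(0,0)=0$.

**Step 2: A decaying solution.** Choose $r\in(q,1)$ that is not the modulus of an eigenvalue of $J$. Let $\Pi_-$ and $\Pi_+$ be the spectral projectors of $J$ for the eigenvalues of modulus below and above $r$. On sequences with finite norm $\sup_kr^{-k}\|\omega_k\|$, define
$$(\mathcal S\omega)_k=\sum_{0\le j<k}J^{k-1-j}\Pi_-\omega_j-\sum_{j\ge k}J^{k-1-j}\Pi_+\omega_j.$$
Negative powers are taken on the range of $\Pi_+$. Both sums are dominated by geometric series, so $\mathcal S$ is bounded. It satisfies $(\mathcal S\omega)_{k+1}=J(\mathcal S\omega)_k+\omega_k$.

Consider the map $\Delta\mapsto\mathcal S\big((\Psi(\varepsilon_j,\Delta_j))_j\big)$. On a small ball about zero, and for small $\varepsilon$, it has Lipschitz constant at most $\frac12$. Its value at zero has norm $\mathcal O(\varepsilon)$, because $\Psi(\varepsilon_j,0)=\mathcal O(\varepsilon q^j)$ and $q<r$. It thus has a fixed point of norm $\mathcal O(\varepsilon)$, and this fixed point solves (9).

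For $k\geq1$ the vector $y_k$ is a unit vector. The recursion is unchanged by a positive rescaling of $y_0$, so we may normalize $y_0$ too. The formulas for $E_k$ and $E_k'$ now follow from $\Delta_k=\mathcal O(\varepsilon)$. The last claim follows from (8), since $\|h_k\|=\theta+\mathcal O(\varepsilon)$. ∎

## B ANALYSIS OF INSTANCE I

### B.1 Proof of Lemma 2

The definitions give
$$\frac{1+\eta}{4d}\le\kappa\beta^2=\sin^2\psi\le\frac38,\qquad\beta^2\le\frac{5\eta}{16}\le\phi^2\le\frac\eta2,\qquad\Lambda\le1+\eta\le\frac32.$$

**Step 1: Assumption A1.** The eigenvalues of $A$ lie in $[\mu,1]$. On $w_3^\perp$, each eigenvalue $t$ of $T$ lies in $[n\eta/(16d),\,n]$. In particular $t\ge2$, so
$$\frac{\eta}{32d}\le\frac{t-1}{n-1}\le1.$$
The corresponding eigenvalues of $A$ lie in $[\eta/2,1]$. Hence those of (5) lie in $[\eta^2/(64d),1]\subseteq[\mu,1]$.

On $w_3$, the eigenvalue of $T$ lies in $[n\kappa/2,\,5n\kappa/8]\subseteq[n,\,(n-1)\kappa]$, and that of $A$ is $\mu$. The eigenvalue of (5) is again in $[\mu,1]$.

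**Step 2: The profile equations.** The matrix $R$ negates $w_1$ and fixes $w_1^\perp$, so it commutes with $A$ and $T$. In the basis $(w_1,w_2,w_3)$,
$$g_1=\Lambda^{-1/2}(1,\phi,\beta),\qquad g_2=\Lambda^{-1/2}(-1,\phi,\beta).$$
Let $v'=(\beta,0,1)$ and $\lambda=\frac{1-\beta^2}{1+\beta^2}$. Using $\phi^2=\Lambda-1-\beta^2$, one checks coordinatewise that
$$\langle u_0,v'\rangle=0,\qquad v=\Lambda\lambda v'+\frac{2\beta\phi}{1+\beta^2}u_0,\qquad\Lambda P_{g_1}v'=\Lambda v'-2\beta(1,\phi,\beta)=Rv.$$
Hence $P_{u_0}v=\Lambda\lambda v'$ and $P_{g_1}P_{u_0}v=\lambda Rv$. This is the first equation of (6), with $q=\lambda^2$. The second follows from $\langle v,u_0\rangle>0$ and
$$TRu_0=\tfrac12n\kappa\beta\phi\,v.$$

**Step 3: The greedy choice.** We have
$$\langle g_1,v'\rangle^2=\frac{4\beta^2}\Lambda\ge\frac\mu{d-3},\qquad\langle g_2,v'\rangle=0.$$
Let $j\ge3$. Then $\langle A^{1/2}e_j,v'\rangle=\sqrt\mu\cos\psi/\sqrt{d-2}$. The part of $e_j$ orthogonal to $w_1,w_2,w_3$ has squared norm $\frac{d-3}{d-2}$, so $A_{jj}\ge\frac{d-3}{d-2}$. Therefore
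$$\langle g_j,v'\rangle^2\le\frac{\mu\cos^2\psi}{d-3}<\frac\mu{d-3}.\qquad∎$$

### B.2 Proof of Theorem 1

**Step 1: Existence.** Apply Lemma 1 to the profile of Lemma 2. The matrix $R$ exchanges $g_1$ and $g_2$ and fixes the other $g_j$. For small $\varepsilon$, the formula for $E_k'$ and the uniqueness in Lemma 2 show that $R^kg_1$ is the unique greedy choice in every epoch. The trajectory therefore solves (4).

We have $\operatorname{Tr}E_k=\varepsilon q^k(\|v\|^2+\mathcal O(\varepsilon))$. This gives A2 and the second inequality in (7). Multiplying the bounds on $\|\xi_{k+1}\|/\|\xi_k\|$ gives the first inequality, with $c=\theta\varepsilon/(2\sqrt\kappa)$. Finally,
$$q=1-\frac{4\beta^2}{(1+\beta^2)^2}\ge1-\frac{1+\eta}{(d-3)\kappa}.$$

**Step 2: An open cone.** Consider rank-one errors $E_k=v_kv_k^{\mathsf T}$. By the Sherman–Morrison formula,
$$\xi_{k+1}=\frac{\langle v_k,\xi_k\rangle}{1+\langle v_k,T^{-1}v_k\rangle}\,T^{-1}v_k.\tag{10}$$
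Describe the state by $\nu_k=\|E_k\|$ and by the two lines
$$R^{-k}v_k\parallel(\beta x,\ \beta\phi y,\ 1,\ \beta\phi z),\qquad R^{-k}T\xi_k\parallel(\beta\tilde x,\ \beta\phi\tilde y,\ 1,\ \beta\phi\tilde z),$$
where $z,\tilde z\in\{w_1,w_2,w_3\}^\perp$. Near the profile the greedy choice is constant, so the state evolves by a smooth map. The profile is a fixed point of this map with $\nu=0$. There the linearization of the $\nu$-equation is $\nu_+=q\nu$. It remains to examine the map on $\nu=0$.

On $\nu=0$, the classical direction is parallel to
$$s=(2\phi c_1\tilde x,\ \tilde y,\ 2\beta\phi c_2,\ \tilde z/2),$$
where $c_1^{-1}=(2-\Lambda)(1+\beta^2)$ and $c_2^{-1}=(\Lambda-2\beta^2)(1+\beta^2)$. The classical projection subtracts $\beta\phi\,\ell\,s$ from $(\beta x,\beta\phi y,1,\beta\phi z)$, where
$$\ell=\frac{2c_1x\tilde x+y\tilde y+2c_2+\langle z,\tilde z\rangle/2}{\|s\|^2}.$$
The greedy projection then subtracts $\beta\ell'(1,\phi,\beta,0)$, where $\ell'$ is smooth in all variables and equals $x+1$ at $\beta=\phi=0$. So the map extends smoothly to $\beta=\phi=0$, where it reads
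$$x_+=1,\qquad y_+=y-\ell\tilde y-x-1,\qquad z_+=z-\tfrac12\ell\tilde z,\qquad(\tilde x,\tilde y,\tilde z)_+=(-x,y,z).$$
The fixed point tends to $(x,y,z)=(1,-2,0)$ and $(\tilde x,\tilde y,\tilde z)=(-1,-2,0)$, where $\ell=1$.

For all $\beta,\phi$, the Jacobian at the fixed point splits into a $4\times4$ block and $d-3$ copies of a $2\times2$ block. These blocks depend only on $(\beta,\phi)$, and do so continuously. We compute them at $\beta=\phi=0$.

- For $z=\tilde z=0$ we have $y_+=-2(1+x\tilde x)/\tilde y-x-1$. Its derivatives in $y$ and $\tilde y$ vanish at the fixed point, so the $4\times4$ block is nilpotent.
- The $2\times2$ block has characteristic polynomial $\zeta^2-\zeta+\frac12$, whose roots have modulus $2^{-1/2}$.

Since $\beta^2,\phi^2\le\eta/2$, the fixed point is exponentially attracting when $\eta$ is below an absolute constant.

Now take $E_0=\varepsilon vv^{\mathsf T}$ with $\varepsilon$ small, and take $\xi_0$ in a narrow open cone about $u_0$. The distances of the successive states to the fixed point have an arbitrarily small sum. Hence $\nu_k\ge\frac12q^k\nu_0$. By (10) and $\langle v,u_0\rangle\ne0$, the ratio $\|\xi_{k+1}\|/\|\xi_k\|$ is at least a constant times $\nu_k$. This proves (7) on the cone. ∎

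## C ANALYSIS OF INSTANCE II

In this appendix $\mathrm i$ is the imaginary unit and $C$ denotes absolute constants.

Let $D(\omega)=25\max\{\frac15-|\omega|,0\}$. This is a probability density that is bounded by $5$ and is $25$-Lipschitz. For $l=1,\dots,m$, let $\omega_l$ be its $(l-\frac12)/m$ quantile. These points lie in $[-\frac15,\frac15]$, are symmetric about zero, and are at least $1/(5m)$ apart. Put
$$\delta=\frac8{m\kappa},\quad\varrho=1-\delta,\quad a_l=\varrho e^{\mathrm i\omega_l},\quad\varphi_l(z)=\frac1{1-a_lz},\quad G=\frac1m\sum_l\varphi_l.$$
We assume $\kappa\ge800$, so $\varrho\ge0.99$.

### C.1 A Supporting Lemma

**Lemma C.1.** *If $\kappa$ exceeds an absolute constant, then:*

1. *$\operatorname{Re}G>\frac12$ and $|G|\le\kappa/4$ on the unit circle.*
2. *No $z$ with $|z|\ge1$ satisfies both $\operatorname{Re}G(z)\ge1$ and $|G(z)|\le8$.*

**Proof.** We use the identity
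$$\operatorname{Re}G(z)-\frac12=\frac{1-\varrho^2|z|^2}{2m}\sum_l|\varphi_l(z)|^2.\tag{11}$$
It gives the first inequality in part 1, and it gives part 2 for $|z|\ge1/\varrho$.

Let $1\le|z|<1/\varrho$, and write $\varrho z=re^{-\mathrm i\omega_*}$ with $0.99\le r<1$. Then $\varphi_l(z)=K(\omega_l-\omega_*)$, where $K(t)=1/(1-re^{\mathrm it})$. For $0<|t|\le\pi$ we have $|K(t)|\le C/|t|$ and $|K'(t)|\le C/t^2$.

Let $K_0$ equal $K$, except that it is zero when $t$ is at distance less than $1/(10m)$ from $2\pi\mathbb Z$. This truncation affects at most one index $l$. Let $X=|\varphi_l(z)|/m$ for that index, and let $X=0$ if there is none.

The total variation of $K_0$ over a period is at most $Cm$. The distribution function of $D$ differs from the empirical distribution function of the $\omega_l$ by at most $1/(2m)$. Integration by parts gives
$$\Big|\frac1m\sum_lK_0(\omega_l-\omega_*)-\int_{-\pi}^{\pi}K_0(t)D(\omega_*+t)\,dt\Big|\le C,$$
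where $D$ is extended periodically.

The integral is itself bounded. Replacing $D(\omega_*+t)$ by $D(\omega_*)$ changes it by at most $C$, by the Lipschitz property. Also $\int K_0\in[0,2\pi]$, because $\operatorname{Im}K_0$ is odd and $\operatorname{Re}K$ is positive with mean one.

Using also the spacing of the $\omega_l$, we obtain
$$\big||G(z)|-X\big|\le C,\qquad\frac1m\sum_l|\varphi_l(z)|^2\le m(X^2+C).$$
On the unit circle $X\le1/(m\delta)=\kappa/8$, which proves part 1 for large $\kappa$. If $|G(z)|\le8$, then $X\le8+C$, and (11) gives
$$\operatorname{Re}G(z)-\tfrac12\le\delta m\big((8+C)^2+C\big)=\frac8\kappa\big((8+C)^2+C\big).$$
This is less than $\frac12$ for large $\kappa$, which proves part 2. ∎

### C.2 Proof of Lemma 3

Let $\kappa_0\ge800$ be large enough for Lemma C.1. We first construct a set $Z$ of $2m+1$ points on the unit circle, closed under conjugation, and weights $\pi_z=\pi_{\bar z}>0$, such that
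$$\sum_{z\in Z}\pi_z=1,\qquad\sum_{z\in Z}\pi_z\varphi_l(z)=1\ \text{ for all } l,\qquad G(z)=z|G(z)|\ \text{ on }Z.\tag{12}$$

**Step 1: An auxiliary function.** Define
$$h(z)=1-\frac1m\sum_l\frac{a_l^2}{1+a_l}\varphi_l(z),\qquad b=\frac1m\sum_l\frac{a_l}{1+a_l}.$$
By symmetry, $h$ has real coefficients and $b$ is real. Since $|a_l|<1$ and $\operatorname{Re}a_l>0$, we have $b\in[0,\frac12]$. Averaging the identity
$$\frac{a^2(1+z)}{(1+a)(1-az)}=\frac a{1-az}-\frac a{1+a}$$
over $a=a_l$ gives
$$\frac{G(z)}z=1+b+z+\frac1z-(1+z)h(z).\tag{13}$$
Since $|a_l^2/(1+a_l)|\le1/(1+\cos\frac15)\le0.51$, we also have
$$|h(z)-1|\le0.51\max_l|\varphi_l(z)|.\tag{14}$$

We claim that $h$ has no zero with $|z|\ge1$. At such a zero, (14) gives $|1-a_lz|\le0.51$ for some $l$. Hence
$$|z|\le2,\qquad|\arg z|\le\arcsin0.51+\tfrac15<\pi/4.$$
By (13), $G(z)=1+(1+b)z+z^2$. This has real part at least $1$ and modulus at most $8$, contradicting Lemma C.1.

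**Step 2: Nodes and weights.** The function $h$ has $m$ simple poles $1/a_l$, and $h(\infty)=1$. So it has $m$ zeros $z_1,\dots,z_m$, all in the open unit disc. Both $(z_l)$ and $(a_l)$ are closed under conjugation. Therefore
$$\Theta(z)=\frac{z\,h(z)}{h(1/z)}=z\prod_l\frac{z-z_l}{1-z_lz}\prod_l\frac{z-a_l}{1-a_lz}$$
is a Blaschke product of degree $2m+1$ with real coefficients.

On the unit circle, $z\Theta'/\Theta=|\Theta'|>0$. Hence $Z=\{z:\Theta(z)=1\}$ consists of $2m+1$ distinct points of the circle. Put $\pi_z=1/|\Theta'(z)|$. Since $\Theta(\infty)=\infty$, partial fractions and conjugation symmetry give
$$\frac1{1-\Theta(\zeta)}=\sum_{z\in Z}\frac{\pi_z}{1-\zeta\bar z}=\sum_{z\in Z}\frac{\pi_z}{1-\zeta z}.$$
Evaluating at the zeros $\zeta=0$ and $\zeta=a_l$ of $\Theta$ proves the first two parts of (12).

For $z\in Z$ we have $zh(z)=\overline{h(z)}$. Thus $(1+z)h(z)$ is real, and by (13) so is $G(z)/z$.

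Suppose that some $z\in Z$ has $\operatorname{Re}z\le0$. Then $|1-a_lz|^2\ge1+\varrho^2-2\sin\frac15\ge1$ for every $l$. By (14), $|\arg h(z)|<\pi/4$. But then $z=\overline{h(z)}/h(z)$ has positive real part, a contradiction.

So $\operatorname{Re}z>0$ on $Z$. Since $\operatorname{Re}G>0$ there, the real number $G(z)/z$ is positive. This completes (12).

**Step 3: The profile.** Equip $\mathbb C^Z$ with the inner product $\langle f,f'\rangle=\sum_z\pi_zf(z)\overline{f'(z)}$. Let $u$ be the constant function $1$, and define
$$Rf=zf,\qquad Tf=2n|G|f,\qquad Ff=\frac1m\sum_l\langle f,\varphi_l\rangle\varphi_l.$$
The operator $R$ is unitary and commutes with $T$. Lemma C.1 gives $nI\preceq T\preceq\frac{n\kappa}2I$.

By (12), $\|u\|=1$ and $\langle\varphi_l,u\rangle=1$. Consequently,
$$P_u\varphi_l=\varphi_l-1=a_lR\varphi_l.$$
Since $|a_l|=\varrho$ for every $l$, it follows that
$$P_uFP_u=\varrho^2RFR^*,\qquad Fu=G=\frac1{2n}TRu.$$

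Finally, the map $f\mapsto\overline{f(\bar z)}$ permutes the $\varphi_l$, fixes $u$, and commutes with $R$, $T$ and $F$. Its fixed points form a real Euclidean space of dimension $2m+1$. Restricting to this space gives the profile, with $q=\varrho^2$. ∎

### C.3 Proof of Theorem 2

On the first block, take the profile of Lemma 3, $A=\mu I$ and the matrices (5). The eigenvalues of (5) lie in $[\mu,\frac n{2(n-1)}]\subseteq[\mu,1]$. The decoy block has eigenvalues $\mu$ and $1$. So A1 holds.

**Step 1: The decoy under greedy updates.** Number the coordinate directions of the decoy as $g_1,\dots,g_p$. For $i\ne j$,
$$\langle g_i,g_j\rangle=-\chi,\qquad\chi=\frac{1-\mu}{p-1+\mu}<\frac1{p-1}.$$
Let $\lambda\in(0,1)$ solve $\chi\sum_{j=1}^{p-1}\lambda^{-j}=1$, and put $r_s=\chi\sum_{j=1}^s\lambda^{-j}$. Then
$$0=r_0<\dots<r_{p-1}=1,\qquad r_s+\chi=\lambda r_{s+1}\quad(s\le p-2).$$
The arithmetic–geometric mean inequality gives
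$$\lambda^{p/2}\ge(p-1)\chi\ge1-2\mu\ge e^{-4\mu}.$$
Hence $\lambda\ge1-8/(p\kappa)\ge\varrho$.

Choose $v_0$ with $\langle g_{s+1},v_0\rangle=r_s$ for $0\le s<p$. Projecting out the direction with the largest inner product sets that product to zero and adds $\chi$ to all the others. The new inner products are thus $\lambda$ times a permutation of the old ones.

Start from the error $\varepsilon_0'v_0v_0^{\mathsf T}$. By induction and (3), after $k$ greedy updates the error is $\varepsilon_k'v_kv_k^{\mathsf T}$, and its unique largest score is $\varepsilon'_k\lambda^{2k}$. Permutation symmetry gives $\|v_k\|=\lambda^k\|v_0\|$. Moreover, (3) gives
$$1/\varepsilon_{k+1}'\le1/\varepsilon_k'+\lambda^{2k}.$$
Fix $0<\varepsilon_0'\le1-\lambda^2$ with $\varepsilon_0'\|v_0\|^2\le\sigma_0/2$. Then $\varepsilon_k'\ge\varepsilon_0'/2$ for all $k$. The largest score is therefore at least $\frac12\varepsilon_0'q^k$.

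**Step 2: Combining the blocks.** Initialize the first block as in Lemma 1, and let $\xi_0$ vanish on the decoy. An update along a direction in one block preserves the block structure and leaves the other block unchanged. So the iterates and the classical directions remain in the first block.

Along the trajectory of Lemma 1, the scores in the first block are at most $\|E_k\|=\mathcal O(\varepsilon q^k)$. For small $\varepsilon$, they are below $\frac12\varepsilon_0'q^k$ for every $k$. By induction, every greedy update acts on the decoy, and the first block follows Lemma 1 with $g=0$.

For small $\varepsilon$, A2 holds. The trace of the error in each block is at least $\frac12q^k$ times its initial value. The bound on the iterates follows as in Appendix B.2. The run is therefore $q$-slow, with
$$q\ge1-\frac{16}{m\kappa}\ge1-\frac{48}{(d-4)\kappa}.\qquad∎$$

## D PROOF OF THEOREM 3

Here $T=I$, and all error matrices have norm at most $0.4$. By (4),
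$$s_k=-(I+E_k)^{-1}\xi_k,\qquad\xi_{k+1}=-E_ks_k.$$
While $\xi_k\ne0$, put $u_k=\hat s_k$ and $\theta_k=\|E_ku_k\|\le0.4$. Then $\|\xi_{k+1}\|\le\theta_k\|\xi_k\|$. We count the indices with $\theta_k\ge\vartheta$, for a threshold $\vartheta\in(0,0.4]$.

**Step 1: One update.** Let $\Phi(E)=\ln\det(I+E/\vartheta)$. Let $E=VV^{\mathsf T}$, let $u$ be a unit vector, and put $w=V^{\mathsf T}u$. Since $\mathcal U(E,u)\preceq P_uEP_u$, the matrix determinant lemma gives
$$\Phi(\mathcal U(E,u))\le\ln\det\Big(I+\frac{V^{\mathsf T}V-ww^{\mathsf T}}\vartheta\Big)\le\Phi(E)-\langle w,(V^{\mathsf T}V+\vartheta I)^{-1}w\rangle.$$
By the Cauchy–Schwarz inequality, for every $y\ne0$,
$$\Phi(E)-\Phi(\mathcal U(E,u))\ge\frac{\langle u,Vy\rangle^2}{\|Vy\|^2+\vartheta\|y\|^2}.\tag{15}$$

**Step 2: Three consecutive updates.** Suppose $\theta_k\ge\vartheta$, and let $g$ be the greedy direction that produces $E_{k+1}$. Write $E_k=V_0V_0^{\mathsf T}$ and put $y_0=V_0^{\mathsf T}u_k/\theta_k$. Then $h_0=V_0y_0=E_ku_k/\theta_k$ is a unit vector, and
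$$\vartheta\|y_0\|^2=\frac{\vartheta\langle u_k,E_ku_k\rangle}{\theta_k^2}\le1.$$

Let $V_1$ and $V_2$ be the factors of $E_k'$ and $E_{k+1}$ given by (3). Put $h_1=P_{u_k}h_0$ and $h_2=P_gh_1$. By (3), we have $h_j=V_jy_j$ with $\vartheta\|y_j\|^2\le1.4^j\le2$. Applying (15) to the updates along $u_k$, $g$ and $u_{k+1}$ gives
$$\Phi(E_k)-\Phi(E_{k+2})\ge\tfrac13\big(\langle u_k,h_0\rangle^2+\langle g,h_1\rangle^2+\langle u_{k+1},h_2\rangle^2\big).$$

The vector $u_{k+1}$ is parallel to $(I+E_{k+1})^{-1}h_0$. Therefore
$$\frac1{1.4}\le|\langle u_{k+1},h_0\rangle|\le|\langle u_k,h_0\rangle|+|\langle g,h_1\rangle|+|\langle u_{k+1},h_2\rangle|,$$
where we used $\|h_0-h_1\|=|\langle u_k,h_0\rangle|$ and $\|h_1-h_2\|=|\langle g,h_1\rangle|$. The three squares thus sum to at least $\frac16$, and
$$\Phi(E_k)-\Phi(E_{k+2})\ge\tfrac1{18}.$$

**Step 3: Counting.** The potential is nonnegative and nonincreasing. Summing over the indices with $\theta_k\geq\vartheta$ gives
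$$\#\{k:\theta_k\ge\vartheta\}\le36\,\Phi(E_0)\le36d\ln\Big(1+\frac{0.4}\vartheta\Big)\le36d\ln\frac1\vartheta.$$
So the $j$-th largest of the $\theta_k$ is at most $e^{-j/(36d)}$. If $\xi_k=0$ there is nothing to prove. Otherwise,
$$\frac{\|x^k\|_A}{\|x^0\|_A}\le\theta_0\cdots\theta_{k-1}\le\prod_{j=1}^ke^{-j/(36d)}=e^{-k(k+1)/(72d)}.\qquad∎$$
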